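# Resolving Closely Spaced Leaks in Water Pipeline Channels: Multiple Scattering Lowers the Generic Super-Resolution Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how weak the noise must be for $k$ leaks of fixed sizes, clustered within a distance of order $\Delta\to0$, to be counted and located from pressure measurements at fixed frequencies. If leak signals add linearly, distinguishing $k$ leaks from fewer requires a noise level of order $\Delta^{2k-2}$ or less. We show that interactions between the leaks change this exponent. In the transfer matrix model of a known pipe, observed by two sensors at sufficiently many frequencies, a test with unknown Gaussian noise covariance succeeds for almost every cluster once the noise level is $o(\Delta^{\lceil(2k-1)/3\rceil})$. If the pipe is frictionless and the experiment is repeated at $P$ operating pressures, the exponent is about $2k/(3P)$ for fixed $P$, and $\sqrt{8k/3}+O(1)$ for $P\ge\sqrt k$. We give the exponent exactly and show that, on a nonempty open set of clusters, no test improves it. For almost every cluster we also find the order of each eigenvalue of the Fisher information, and the local minimax error of the leak sizes and locations.

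**Index Terms:** Leak detection, hypothesis test, super-resolution, multiple scattering.

## I. Introduction

Once a pipeline is known to leak, the next questions are how many leaks it has and where they are. Transient pressure tests use long waves, so neighbouring leaks can lie well within one wavelength. Separating them is a super-resolution problem.

Yang, McKay and Wang [1] formulated single-leak detection as a hypothesis test in Gaussian noise of unknown covariance, and left multiple leaks open. For multiple leaks, Wang and Ghidaoui [2] proposed a model that is linear in the leak sizes. The limits of linear point source models are well understood [3]–[6]. For $k$ sources in a cluster of width $\Delta$, the critical noise level is $\Delta^{2k-2}$ for finding their number [6] and $\Delta^{2k-1}$ for estimating their parameters [5].

Linearization discards multiple scattering, which Simonetti [7] argued carries subwavelength information. Cramér–Rao studies found that it can help or harm, depending on the configuration [8], [9]. The one-dimensional analysis in [9] is the closest to our setting, and such bounds for leaks were computed in [10]. Recovery guarantees for interacting point scatterers have been obtained by controlling the linearization error [11]. To our knowledge, these works do not determine how the resolution exponent of a typical cluster depends on $k$.

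We determine this dependence for a single pipe with known parameters. At one operating pressure, with any friction, the counting exponent $2k-2$ is replaced by $\lceil(2k-1)/3\rceil$ for almost every cluster. The local estimation exponent $2k-1$ is replaced by $\lceil2k/3\rceil$. In a frictionless pipe, changing the reservoir head rescales all leak conductances by a common factor. This gives no new information in the linear model. In the full model, $\lceil\sqrt k\rceil$ heads bring both exponents down to $\sqrt{8k/3}+O(1)$. The counting exponent is sharp on an open set of clusters, and the estimation exponent is sharp for almost every cluster.

The basic idea is to count the numbers that the data reveal at order $\Delta^m$. In the linear model these are $m+1$ moments of the leak distribution. In the full model the leak matrices do not commute, and the count is the dimension of the Lie algebra that they generate. This is $3m$ for one pressure and about $3m^2/4$ for many. We prove that every additional leak contributes two independent directions until this algebra is exhausted. This is a noncommutative version of Palatini's classical lemma on secant varieties of curves [12], proved with the bracket argument of control theory [13]. Related dimension questions arise for path signatures [14]. A second dimension argument then rules out all configurations with fewer leaks, wherever those leaks lie.

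## II. System model

We use the reservoir-pipe-valve system of [1]. The reservoir is at $x=0$, and $M$ sensors at $0<x_1<\dots<x_M$ record the head $h$ at frequencies $w_1,\dots,w_J$. Put

$$\mathbf E=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad \mathbf F=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad \mathbf B=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

Let $a$ be the wave speed and $r\ge0$ the friction parameter. Write $\lambda=r+\mathrm iw/a$ and $\mu^2=\lambda(\lambda-r)$, with values $\lambda_j,\mu_j$ at $w_j$. A section of length $x$ has transfer matrix

$$\mathbf U(x)=\exp\{x(\lambda\mathbf E+(\lambda-r)\mathbf F)\}.$$

A leak of size $s$ has transfer matrix $\mathbf I+ts\mathbf F$, where $t>0$ is inversely proportional to the square root of the operating head (Appendix A). As in [1], the upstream discharge is known and nonzero, and we normalize by it. Leaks at $\phi_1\le\dots\le\phi_k\le x$ then give

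$$h(x)=\mathbf e_1^T\mathbf U(x-\phi_k)(\mathbf I+ts_k\mathbf F)\cdots\mathbf U(\phi_2-\phi_1)(\mathbf I+ts_1\mathbf F)\mathbf U(\phi_1)\mathbf e_2. \tag{1}$$

The *linearized model* keeps only the terms of degree at most one in the sizes.

The experiment is run at $P$ pressures, with parameters $t_1,\dots,t_P$. Collecting (1) over sensors, frequencies and pressures gives the response $\mathbf y\in\mathbb C^N$, where $N=MJP$. The primary and secondary data are

$$\mathbf z_0=\mathbf y+\mathbf n_0,\qquad \mathbf z_i=\mathbf n_i\quad(i=1,\dots,K),$$

with independent $\mathbf n_i\sim CN(\mathbf 0,\mathbf C)$.

Fix a closed search interval $\mathcal R\subset[0,x_1]$ and a bound $\bar s\in(0,\infty]$ on the total leak size. The unrestricted choice $\mathcal R=[0,x_1]$, $\bar s=\infty$ is allowed. Let $\mathcal Y_n$ be the set of responses of at most $n$ leaks obeying these constraints. For $k\ge2$ we test

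$$H_0:\ \mathbf y\in\mathcal Y_{k-1}\qquad\text{against}\qquad H_1:\ \mathbf y\notin\mathcal Y_{k-1}.$$

The false alarm and detection probabilities are denoted by $P_{\rm FA}$ and $P_{\rm D}$.

A *cluster* has leaks of sizes $s_i$ at $\phi+\Delta\xi_i$. Its centre is $\phi$, and its *shape* is the vector $\theta=(s_1,\dots,s_k,\xi_1,\dots,\xi_k)$ in

$$\Theta_k=\Big\{s_i>0,\ \sum_i s_i<\bar s,\ \xi_1<\dots<\xi_k\Big\}.$$

Its response is $\mathbf y(\theta,\Delta)$. We let $\Delta\to0$ and assume the following throughout.

- **A1.** $M\ge2$, the frequencies are distinct and positive, and $\sinh(\mu_j(x_2-x_1))\ne0$ for all $j$. The last condition is automatic if $r>0$.
- **A2.** $t_1,\dots,t_P$ are distinct, and either $P=1$ or $r=0$.
- **A3.** $K\ge N$ and $\mathbf C=\sigma^2\mathbf C_0$, where $\mathbf C_0$ is fixed and positive definite. Both factors are unknown, and only $\sigma$ varies with $\Delta$.
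- **A4.** The centre $\phi$ is interior to $\mathcal R$ and avoids a finite set, specified in Appendix A, that depends only on the pipe, sensors and frequencies.

Constants $c,C>0$ may depend on all fixed quantities, including the shape, but not on $\Delta$ or $\sigma$. Bounds are asserted for sufficiently small $\Delta$. "Almost every" refers to Lebesgue measure on $\Theta_k$.

## III. Generalized likelihood ratio test for the number of leaks

### A. Derivation of the test

Let $\mathbf S=\sum_{i=1}^K\mathbf z_i\mathbf z_i^H$. As in [15], [16], the likelihood maximized over $\mathbf C$ is proportional to $(1+\|\mathbf S^{-1/2}(\mathbf z_0-\mathbf y)\|^2)^{-K-1}$. The likelihood ratio of an unrestricted mean against $\mathcal Y_n$ is therefore increasing in

$$\Lambda_n=\inf_{\mathbf y\in\mathcal Y_n}\|\mathbf S^{-1/2}(\mathbf z_0-\mathbf y)\|^2.$$

Under $H_0$ we have $\Lambda_{k-1}\le\mathbf n_0^H\mathbf S^{-1}\mathbf n_0$. For every $\mathbf C$, the right side is distributed as a ratio of independent gamma variables with shapes $N$ and $K-N+1$. Let $\alpha$ be the upper $\eta$-quantile of this law, where $0<\eta<1$. Rejecting when $\Lambda_{k-1}>\alpha$ guarantees $P_{\rm FA}\le\eta$.

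> **Algorithm 1 (Leak counting).**
> 1. Set $\alpha$ from the prescribed false alarm probability $\eta$.
> 2. Compute $\Lambda_0,\Lambda_1,\dots$ in turn.
> 3. Return the first $n$ with $\Lambda_n\le\alpha$.

The algorithm overestimates the number of leaks with probability at most $\eta$. It underestimates that number exactly when the test above misses.

### B. Resolution limit and comparison

For $m\ge0$ and $i\ge1$, define

$$D(m)=1+\sum_{j=1}^m\min\big\{3P,\lceil3j/2\rceil\big\},\qquad e(i)=\min\{m:D(m)\ge i\}. \tag{2}$$

Let $d(\theta,\Delta)$ be the Euclidean distance from $\mathbf y(\theta,\Delta)$ to $\mathcal Y_{k-1}$.

**Theorem 1 (Number of leaks).** *Let $m=e(2k-1)$ and $J\ge m+1$.*

*(i) For every shape outside a closed set of measure zero, $d(\theta,\Delta)\ge c\Delta^m$. For these shapes, the test $\Lambda_{k-1}>\alpha$ has $P_{\rm D}\to1$ whenever $\sigma=o(\Delta^m)$.*

*(ii) On a nonempty open set of shapes, $d(\theta,\Delta)\le C\Delta^m$. For these shapes, if $\Delta^m=o(\sigma)$, every test with $P_{\rm FA}\le\eta$ throughout $H_0$ has $\limsup P_{\rm D}\le\eta$, even if $\mathbf C$ is known.*

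**Proof:** See Appendix C-B.

For $P=1$ we have $D(m)=3m$ when $m\ge1$, so $e(2k-1)=\lceil(2k-1)/3\rceil$. For fixed $P$ the exponent is $2k/(3P)+O(P)$. For $m\le2P$ we have $D(m)=3m^2/4+O(m)$, which gives $\sqrt{8k/3}+O(1)$ when $P\ge\sqrt k$. In the linearized model, *every* shape has $d(\theta,\Delta)\le C\Delta^{2k-2}$, for any $P$ (Appendix B).

**Table I.** Exponents for counting (Theorem 1) and local estimation (Theorem 2).

| $k$ | Linearized | $P=1$ | $P=2$ | $P\ge\sqrt k$ |
|---|---|---|---|---|
| 2 | 2, 3 | 1, 2 | 1, 2 | 1, 2 |
| 3 | 4, 5 | 2, 2 | 2, 2 | 2, 2 |
| 8 | 14, 15 | 5, 6 | 4, 4 | 4, 4 |
| 20 | 38, 39 | 13, 14 | 8, 8 | 7, 7 |
| 50 | 98, 99 | 33, 34 | 18, 18 | 11, 11 |

The first row has a simple explanation. To first order in $\Delta$, two leaks act like a single leak whose size contains the extra term $t\lambda s_1s_2(\phi_2-\phi_1)$. This term is not real, whereas the size of an actual leak is.

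The next result gives a bound with no exceptional shapes, and shows that some shapes are much easier to count than Theorem 1 guarantees.

**Proposition 1.** *(i) If $P\ge k$, then $d(\theta,\Delta)\ge c\Delta^{k-1}$ for every shape.*

*(ii) Let $J\ge3$ and $\bar s<\infty$, and let $\theta^*\in\Theta_k$ have equal sizes and equal spacings. If $\mathcal R$ is a sufficiently short fixed interval around $\phi$, then $d(\theta,\Delta)\ge c\Delta^2$ for all $\theta$ near $\theta^*$.*

**Proof:** See Appendix C-C.

## IV. Estimation of leak sizes and locations

Now take $k$, $\phi$ and $\Delta$ as given. The last two only fix the coordinates, since all the $\xi_i$ are unknown. Over a compact set $\mathcal K\subset\Theta_k$, the maximum likelihood estimate is

$$\hat\theta_{\mathcal K}\in\arg\min_{\theta'\in\mathcal K}\|\mathbf S^{-1/2}(\mathbf z_0-\mathbf y(\theta',\Delta))\|.$$

An error in $\xi_i$ corresponds to $\Delta$ times that error in physical position. Let $\varsigma_1\ge\dots\ge\varsigma_{2k}$ be the singular values of the real-linear map $\partial_\theta\mathbf y(\theta,\Delta)$. The eigenvalues of the Fisher information for $\theta$ are of order $\varsigma_i^2/\sigma^2$.

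### A. Almost every shape

**Theorem 2 (Fisher information and local minimax error).** *Let $m=e(2k)$ and $J\ge m+1$. Every shape satisfies $\varsigma_i\le C\Delta^{e(i)}$ for $i=1,\dots,2k$. Every shape $\theta$ outside a proper algebraic set also has the following properties.*

*(i) $\varsigma_i\ge c\Delta^{e(i)}$ for $i=1,\dots,2k$.*

*(ii) There is a closed ball $\mathcal K$ centred at $\theta$ on which the error of $\hat\theta_{\mathcal K}$ is uniformly $O_p(\sigma\Delta^{-m})$. If $\sigma=o(\Delta^m)$, every estimator has error at least $c\sigma\Delta^{-m}$, with probability at least $1/4$, at some point of $\mathcal K$.*

**Proof:** See Appendix C-D.

For $P=1$ the singular values thus have orders $1,\Delta,\Delta,\Delta^2,\Delta^2,\Delta^2,\dots$, continuing in groups of three. Theorem 2 does not exclude a distant shape with nearly the same response. Two more powers of $\Delta$ suffice to do so.

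**Theorem 3 (Estimation over any compact set of shapes).** *Let $P=1$, $m=\lceil2k/3\rceil$, $J\ge m+3$ and $\sigma=o(\Delta^{m+2})$. For almost every $\theta$, and every compact $\mathcal K\subset\Theta_k$ containing it,*

$$\|\hat\theta_{\mathcal K}-\theta\|=O_p(\sigma\Delta^{-m}).$$

**Proof:** See Appendix C-F.

### B. Every shape

Call a shape *symmetric* if $s_i=s_{k+1-i}$ and $\xi_i=-\xi_{k+1-i}$ for all $i$.

**Theorem 4.** *Let $J\ge k+1$.*

*(i) Let $P=1$. For each shape, $\varsigma_{2k}\ge c\Delta^k$ for all but finitely many values of $t_1$. For symmetric shapes, $\varsigma_{2k}\le C\Delta^k$ for every $t_1$.*

*(ii) If $P\ge k/2$, the error of $\hat\theta_{\mathcal K}$ is $O_p(\sigma\Delta^{-k})$, uniformly on every compact $\mathcal K\subset\Theta_k$.*

**Proof:** See Appendix C-E.

The symmetric shapes show that the exceptional set in Theorem 2 cannot be removed in general. Part (ii) shows that, with enough pressures, even the worst-case exponent falls from $2k-1$ to at most $k$.

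## V. Discussion

For a typical cluster, the terms removed by linearization decide the resolution limit. They divide the exponent by about three. In a frictionless pipe they also make the operating pressure a useful design variable, which reduces the exponent to the order of $\sqrt k$.

These are asymptotic results at fixed leak sizes. The additional information lies in products of sizes, so the constants deteriorate for small leaks. The pipe parameters are assumed exact, and the one-dimensional model is physically appropriate only for spacings larger than the pipe diameter. The procedures require nonconvex optimization, and we make no claim about their computational cost. We also leave open whether the two extra powers in Theorem 3 are needed, and whether Theorem 4(ii) is sharp.

## Appendix A. Water pipeline signal model description

Let $q$ be the discharge oscillation, $A$ the pipe area, $R$ the resistance and $g$ the gravitational acceleration. The equations in [1, Appendix A] are

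$$\frac{a^2}{gA}\partial_xq+\mathrm iwh=0,\qquad \partial_xh+\Big(\frac{\mathrm iw}{gA}+R\Big)q=0.$$

At a leak under steady head $H$, the discharge drops by $s\sqrt{g/(2H)}\,h$. Using the state $(h,-aq/(gA))^T$ gives (1), with $r=gAR/a$ and $t=a/(A\sqrt{2gH})$. In a horizontal frictionless pipe, $H$ is the same at every leak. When $P=1$, differences in $H$ can be absorbed into the sizes.

**Cluster matrix.** For variables $z,\rho$, put $\nu^2=z(z-\rho)$, $\operatorname{ch}\xi=\cosh(\nu\xi)$ and $\operatorname{sh}\xi=z\sinh(\nu\xi)/\nu$. Define

$$\mathbf G(\xi;z,\rho)=\begin{pmatrix}-\operatorname{sh}\xi\\ \operatorname{ch}\xi\end{pmatrix}\begin{pmatrix}\operatorname{ch}\xi&\operatorname{sh}\xi\end{pmatrix},$$

$$\mathbf T(\theta;z,\rho)=(\mathbf I+ts_k\mathbf G(\xi_k))\cdots(\mathbf I+ts_1\mathbf G(\xi_1)).$$

These functions are entire with real Taylor coefficients, and $\mathbf G^2=0$. Since $\mathbf U(-\Delta\xi)\mathbf F\mathbf U(\Delta\xi)=\mathbf G(\xi;\Delta\lambda,\Delta r)$, a cluster has

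$$h(x)=\mathbf e_1^T\mathbf U(x-\phi)\,\mathbf T(\theta;\Delta\lambda,\Delta r)\,\mathbf U(\phi)\mathbf e_2. \tag{3}$$

Multiplying out gives

$$\mathbf T=\mathbf I+\sum_{n\ge1}t^n\sum_{i_1<\dots<i_n}\prod_{l=1}^ns_{i_l}\prod_{l=1}^{n-1}\operatorname{sh}(\xi_{i_{l+1}}-\xi_{i_l})\begin{pmatrix}-\operatorname{sh}\xi_{i_n}\\ \operatorname{ch}\xi_{i_n}\end{pmatrix}\begin{pmatrix}\operatorname{ch}\xi_{i_1}&\operatorname{sh}\xi_{i_1}\end{pmatrix}. \tag{4}$$

Let $\mathcal A_m$ be the algebra of $P$-tuples of real $2\times2$ matrix polynomials in $z$, modulo $z^{m+1}$. Let $\mathcal T_m(\theta,\rho)\in\mathcal A_m$ be the truncation of $\mathbf T$ at the $P$ pressures.

For $\mathbf X\in\mathcal A_m$, represented with degree at most $m$, let $\mathcal L_m\mathbf X\in\mathbb C^N$ be the response obtained by putting $\mathbf X(\lambda)$ in place of $\mathbf T$ in (3). Let $\delta_\Delta$ multiply the coefficient of $z^j$ by $\Delta^j$. Taylor's theorem gives

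$$\mathbf y(\theta,\Delta)=\mathcal L_m\delta_\Delta\mathcal T_m(\theta,r\Delta)+O(\Delta^{m+1}). \tag{5}$$

The remainder bound holds in the $C^1$ norm on compact sets of shapes.

**Lemma 1.** *If $J\ge m+1$, then $\mathcal L_m$ is injective for all but finitely many $\phi\in[0,x_1]$.*

**Proof:** Suppose $\mathcal L_m\mathbf X=0$, and consider one pressure. By A1, a state with zero head at both $x_1$ and $x_2$ is zero. Hence each row $(X_1,X_2)$ of $\mathbf X$ satisfies

$$X_1(\lambda)\,\lambda\sinh(\mu\phi)/\mu+X_2(\lambda)\cosh(\mu\phi)=0$$

at $\lambda_1,\dots,\lambda_{m+1}$, and also at their conjugates. This is a square system of size $2m+2$, whose determinant is entire in $\phi$.

Use $z=\lambda\phi$ as the variable, rescale the columns by powers of $\phi$, and divide by the Vandermonde determinant of the nodes. As $\phi\to0$, the result tends to a nonzero multiple of the Wronskian at zero of $z^j\sinh z$ and $z^j\cosh z$, $0\le j\le m$. These functions form a fundamental system for $(\partial_z^2-1)^{m+1}$, so their Wronskian is nonzero. The determinant therefore has finitely many zeros in $[0,x_1]$. ∎

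The finite set in A4 consists of these exceptions for $m=J-1$, together with the zeros of $\sinh(\mu_1\phi)\sinh(\mu_1(x_1-\phi))$.

For $m\le J-1$, choose a real-linear left inverse $\mathcal L_m^+$ and put $\mathcal Z_{m,\Delta}=\delta_\Delta^{-1}\mathcal L_m^+$. Then, again locally in $C^1$,

$$\mathcal Z_{m,\Delta}\,\mathbf y(\theta,\Delta)=\mathcal T_m(\theta,0)+O(\Delta),\qquad\|\mathcal Z_{m,\Delta}\|\le C\Delta^{-m}. \tag{6}$$

## Appendix B. The linearized benchmark

The linearized response is a constant plus $\sum_is_i\mathbf g(\phi+\Delta\xi_i)$, with $\mathbf g$ analytic. Its term of order $\Delta^j$ depends on the shape only through $Q_j=\sum_is_i\xi_i^j$.

Gaussian quadrature gives $k-1$ positive masses in $[\xi_1,\xi_k]$ with the same $Q_0,\dots,Q_{2k-3}$. Thus $d(\theta,\Delta)\le C\Delta^{2k-2}$. Also, the differentials of $Q_0,\dots,Q_{2k-2}$ have a common nonzero null vector in $\mathbb R^{2k}$. Thus $\varsigma_{2k}\le C\Delta^{2k-1}$. These are the exponents of [5], [6].

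## Appendix C. Technical proofs

### A. The rank of the truncated cluster matrix

Let $\mathfrak g_m\subset\mathcal A_m$ be the Lie algebra generated by the elements $t\mathbf G(\xi;z,0)$, $\xi\in\mathbb R$, where $t$ stands for $(t_1,\dots,t_P)$. Let $\mathcal G_m$ be the corresponding connected matrix Lie group.

**Lemma 2.** *The dimension of $\mathfrak g_m$ is $D(m)$. If $P=1$, then $\mathbf G(\xi;z,\rho)\in\mathfrak g_m$ for all real $\xi,\rho$.*

**Proof:** We have

$$\mathbf G(\xi;z,0)=\mathbf F-\tfrac12\sinh(2\xi z)\mathbf B+\sinh^2(\xi z)(\mathbf F-\mathbf E).$$

The generators can therefore be taken to be $t\mathbf F$, the elements $tz^j\mathbf B$ for odd $j$, and the elements $tz^j(\mathbf F-\mathbf E)$ for even $j\ge2$. The brackets are $[\mathbf E,\mathbf F]=\mathbf B$, $[\mathbf B,\mathbf E]=2\mathbf E$ and $[\mathbf B,\mathbf F]=-2\mathbf F$.

First treat $t$ as an indeterminate. Give $\mathbf E,\mathbf B,\mathbf F$ the weights $1,0,-1$. Call $t^iz^j\mathbf X$ *admissible* if $j-i-\operatorname{weight}(\mathbf X)$ is even and nonnegative. The generators are combinations of admissible monomials, and brackets preserve this property.

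Conversely, every admissible monomial with $i\ge2$ is generated. This follows by induction on $i$, in the following order.

- Bracketing $t\mathbf F$ with $t^{i-1}z^j\mathbf B$ gives a nonzero multiple of $t^iz^j\mathbf F$.
- Bracketing $t\mathbf F$ with $t^{i-1}z^j\mathbf E$ gives a nonzero multiple of $t^iz^j\mathbf B$.
- Bracketing $tz\mathbf B$ with $t^{i-1}z^{j-1}\mathbf E$ gives a nonzero multiple of $t^iz^j\mathbf E$.

When $i=2$, use $\mathbf E-\mathbf F$ in place of $\mathbf E$ in the last two brackets. The only extra term is a multiple of $t^2z^j\mathbf F$, which has already been obtained.

The coefficient space of $z^0$ is thus spanned by $t\mathbf F$. For $j\ge1$, the coefficient space of $z^j$ has the following basis, where exponents increase in steps of two and a range may be empty:

$$\begin{aligned}j\text{ odd:}&\quad\{t^2,\dots,t^{j+1}\}\mathbf F,\quad\{t,\dots,t^j\}\mathbf B,\quad\{t^2,\dots,t^{j-1}\}\mathbf E;\\ j\text{ even:}&\quad\{t^3,\dots,t^{j+1}\}\mathbf F,\quad\{t^2,\dots,t^j\}\mathbf B,\quad t(\mathbf E-\mathbf F),\quad\{t^3,\dots,t^{j-1}\}\mathbf E.\end{aligned}$$

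Now evaluate at $t_1,\dots,t_P$. A range of $n$ powers has rank $\min(n,P)$, by the Vandermonde determinant in $t^2$. For odd $j$, the total rank is $2\min(P,\frac{j+1}2)+\min(P,\frac{j-1}2)$. For even $j$, the evaluation map is block triangular with three $P\times(j/2)$ diagonal blocks of full rank, so its rank is $3\min(P,j/2)$. Both expressions equal $\min(3P,\lceil3j/2\rceil)$.

For $P=1$, the algebra consists of all $X_F\mathbf F+X_B\mathbf B+X_E\mathbf E$ with $z\mid X_B$ and $z^2\mid X_E$. It contains $\mathbf G(\xi;z,\rho)$ because $z$ divides $\operatorname{sh}\xi$. ∎

**Lemma 3.** *Let a polynomial curve $\mathbf N(\xi)$ generate a real matrix Lie algebra of dimension $D$. Then the map*

$$\Phi_k(s,\xi)=e^{s_k\mathbf N(\xi_k)}\cdots e^{s_1\mathbf N(\xi_1)}$$

*has maximal rank $\min(2k,D)$ on $\mathbb R^{2k}$.*

**Proof:** Let $d_k\le D$ be the maximal rank, with $d_0=0$. Clearly $d_k\le d_{k+1}\le d_k+2$. It suffices to prove that $d_{k+1}\le d_k+1$ implies $d_{k+1}=D$.

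We use the following observation. If all the vector fields $x\mapsto\mathbf N(\xi)x$ are tangent to a nonempty submanifold of the group, then so are their iterated brackets. That submanifold must have dimension $D$.

By analyticity, there is a point near which both $\Phi_{k+1}$ and its factor $\Phi_k$ have maximal rank. Their local images are manifolds $Y$ and $X$, of dimensions $d_{k+1}$ and $d_k$. The map $\psi(s,\xi,x)=e^{s\mathbf N(\xi)}x$ is a submersion from a product neighbourhood in $\mathbb R^2\times X$ to $Y$. If $d_{k+1}\le d_k+1$, its fibres have positive dimension. There are two cases.

*Case 1: $d\xi$ is nonzero on $\ker d\psi$ somewhere.* Then, for each $y$ in an open subset of $Y$, the coordinate $\xi$ takes an interval of values on $\psi^{-1}(y)$. For these values, $\mathbf N(\xi)y=\partial_s\psi$ is tangent to $Y$. Since $\mathbf N$ is polynomial, this holds for every $\xi$. The observation gives $d_{k+1}=D$.

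*Case 2: $d\xi$ vanishes on $\ker d\psi$ everywhere.* At each point there is a nonzero kernel vector $(\dot s,0,\dot x)$. It satisfies $\dot s\,\mathbf N(\xi)x+\dot x=0$, so $\dot s\ne0$. Hence $\mathbf N(\xi)x$ is tangent to $X$ on an open set of pairs $(\xi,x)$, and therefore for all $\xi$. The observation gives $d_k=D$. ∎

Since $\mathbf I+ts\mathbf G=e^{ts\mathbf G}$, the two lemmas yield

$$\operatorname{rank}\partial_\theta\mathcal T_m(\theta,0)=\min\{2k,D(m)\} \tag{7}$$

outside a proper algebraic set of shapes. By A2, the map $\mathcal T_m(\theta,r\Delta)$ is smooth with values in $\mathcal G_m$. In particular, its rank in $\theta$ never exceeds $D(m)$.

### B. Proof of Theorem 1

We use standard facts about globally subanalytic sets and maps [17], [18]. The class of such sets is closed under images, preimages and closure. Such a map cannot increase dimension, and a set of positive measure has interior points. Every nonempty set $\mathcal S$ in the class satisfies $\dim(\overline{\mathcal S}\setminus\mathcal S)<\dim\mathcal S$.

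*(i)* The response (1) is polynomial in the sizes and analytic in the locations, which range over a compact set. Hence $\mathcal Y_{k-1}$ is globally subanalytic, of dimension at most $2k-2$. The set

$$\mathcal S=\{(\Delta,\mathcal Z_{m,\Delta}\mathbf y'):0<\Delta<1,\ \mathbf y'\in\mathcal Y_{k-1}\}$$

has dimension at most $2k-1$. The closed set $\mathcal W=\{\mathbf X:(0,\mathbf X)\in\overline{\mathcal S}\}$ therefore has dimension at most $2k-2$.

Let $\mathcal E=\{\theta:\mathcal T_m(\theta,0)\in\mathcal W\}$, which is closed in $\Theta_k$. If it had interior points, (7) would give $\dim\mathcal W\ge2k-1$. So it has measure zero.

Suppose that $\liminf d(\theta,\Delta)/\Delta^m=0$. Along a sequence of values of $\Delta$, choose $\mathbf y'\in\mathcal Y_{k-1}$ within $o(\Delta^m)$ of $\mathbf y(\theta,\Delta)$. By (6), $\mathcal Z_{m,\Delta}\mathbf y'\to\mathcal T_m(\theta,0)$, so $\theta\in\mathcal E$. This proves the distance bound. Finally,

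$$\Lambda_{k-1}^{1/2}\ge d(\theta,\Delta)\|\mathbf S\|^{-1/2}-\|\mathbf S^{-1/2}\mathbf n_0\|.$$

Here $\|\mathbf S\|=O_p(\sigma^2)$ and the last term is $O_p(1)$, so $P_{\rm D}\to1$.

*(ii)* We have $D(m-1)\le2k-2$. By (7) for $k-1$ leaks, $\mathcal T_{m-1}(\cdot,0)$ is a submersion into $\mathcal G_{m-1}$ at some $\theta^0\in\Theta_{k-1}$. Append a leak of size zero to the right of $\theta^0$. For every $\theta$ near the resulting point, and every small $\Delta$, the implicit function theorem gives $\theta'\in\Theta_{k-1}$ near $\theta^0$ with

$$\mathcal T_{m-1}(\theta',r\Delta)=\mathcal T_{m-1}(\theta,r\Delta).$$

These $\theta$ include a nonempty open subset of $\Theta_k$. By (5), the two responses differ by $O(\Delta^m)$. The Kullback–Leibler divergence between the two data distributions is $O(\Delta^{2m}/\sigma^2)$, and Pinsker's inequality completes the proof. ∎

### C. Proof of Proposition 1

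*(i)* The head (1) at $x_1,w_1$ is a polynomial in $t$. Its degree is at most the number of leaks, and its value at $t=0$ does not depend on them. Its divided difference over $0,t_1,\dots,t_k$ is thus a fixed affine function of $\mathbf y$ that vanishes on $\mathcal Y_{k-1}$. For $k$ leaks it equals

$$\prod_{i=1}^ks_i\prod_{i=0}^k\frac{\lambda_1}{\mu_1}\sinh\big(\mu_1(\phi_{i+1}-\phi_i)\big),\qquad\phi_0=0,\quad\phi_{k+1}=x_1.$$

By A4, its modulus is of exact order $\Delta^{k-1}$.

*(ii)* We first recall the classical inequality between Gini's mean difference and the variance. For $n$ ordered leaks, let $\Gamma=\sum_{i<j}s_is_j(\xi_j-\xi_i)$ and $v_i=\sum_{j<i}s_j-\sum_{j>i}s_j$. With the moments $Q_j$ of Appendix B,

$$\Gamma=\sum s_i\xi_iv_i,\qquad\sum s_iv_i=0,\qquad3\sum s_iv_i^2=Q_0^3-\sum s_i^3.$$

The Cauchy–Schwarz inequality and $\sum s_i^3\ge Q_0^3/n^2$ give

$$3\Gamma^2\le(1-n^{-2})\,Q_0^2(Q_0Q_2-Q_1^2). \tag{8}$$

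The shape $\theta^*$ attains equality with $n=k$. It therefore strictly violates (8) with $n=k-1$. By (4), these four quantities appear in $\mathcal T_2$:

$$[z^0]T_{21}=tQ_0,\quad[z^1]T_{22}=tQ_1,\quad[z^2]T_{12}=-tQ_2,\quad[z^1]T_{21}=t^2\Gamma-t\rho Q_2. \tag{9}$$

Let $\mathcal R$ have length $\ell$. Suppose that $\mathbf y'\in\mathcal Y_{k-1}$ lies within $\ell\Delta^2$ of $\mathbf y(\theta,\Delta)$. Denote its parameters by $\theta'$, so that $|\Delta\xi_i'|\le\ell$.

For $j=1,2,3$, the $j$th $\lambda$-derivative of the $i$th factor of $\mathbf T(\theta';\Delta\lambda,\Delta r)$ is $O(s_i'|\Delta\xi_i'|^j)$. Since the sizes are bounded, the remainder in (5), for $\theta'$ and $m=2$, is at most

$$C\sum_is_i'|\Delta\xi_i'|^3\le C\ell\Delta^2Q_2',$$

with $C$ independent of $\ell$. Applying $\mathcal Z_{2,\Delta}$ gives

$$\mathcal T_2(\theta',r\Delta)=\mathcal T_2(\theta,0)+O(\Delta+\ell+\ell Q_2').$$

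For small $\ell$, the third identity in (9) shows that $Q_2'$ is bounded. The four quantities in (8) then differ by $O(\Delta+\ell)$ between $\theta'$ and $\theta$. If $\ell$, $\Delta$ and $\|\theta-\theta^*\|$ are small, this contradicts (8) for $\theta'$. ∎

### D. Proof of Theorem 2

The upper bound for $i=1$ is immediate. For $i\ge2$, put $n=e(i)$. The kernel of $\partial_\theta\mathcal T_{n-1}(\theta,r\Delta)$ has codimension at most $D(n-1)\le i-1$. On this kernel, (5) gives $\|\partial_\theta\mathbf y\,v\|\le C\Delta^n\|v\|$. The min-max principle yields $\varsigma_i\le C\Delta^n$.

Now let $\theta$ satisfy (7) at all orders up to $m$.

*(i)* The map $\partial_\theta\mathcal T_{e(i)}(\theta,0)$ is injective on some subspace of dimension $i$. By (6), $\|\partial_\theta\mathbf y\,v\|\ge c\Delta^{e(i)}\|v\|$ on that subspace. The min-max principle gives the claim.

*(ii)* An injective immersion is bi-Lipschitz on compact sets. So whenever $\mathcal T_m(\cdot,0)$ is an injective immersion on a compact set $\mathcal K$, (6) implies

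$$\|\mathbf y(\theta',\Delta)-\mathbf y(\theta'',\Delta)\|\ge c\Delta^m\|\theta'-\theta''\|\qquad(\theta',\theta''\in\mathcal K). \tag{10}$$

By (7), this applies to a small ball around $\theta$. For any true shape $\theta'\in\mathcal K$, the definition of the estimate gives

$$\|\mathbf y(\hat\theta_{\mathcal K},\Delta)-\mathbf y(\theta',\Delta)\|\le2\|\mathbf S\|^{1/2}\|\mathbf S^{-1/2}\mathbf n_0\|=O_p(\sigma). \tag{11}$$

Together, (10) and (11) prove the upper bound.

For the lower bound, $\mathcal T_{m-1}(\cdot,0)$ is a submersion into $\mathcal G_{m-1}$ at $\theta$, and $D(m-1)<2k$. The implicit function theorem gives unit-speed curves $\gamma_\Delta(\tau)$ with $\gamma_\Delta(0)=\theta$, smooth in $(\Delta,\tau)$ near zero, along which $\mathcal T_{m-1}(\cdot,r\Delta)$ is constant. By (5),

$$\|\mathbf y(\gamma_\Delta(\tau),\Delta)-\mathbf y(\theta,\Delta)\|\le C\Delta^m|\tau|.$$

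Take $\tau$ to be a small constant times $\sigma\Delta^{-m}$. The two shapes are at least $\tau/2$ apart, while their data distributions have total variation distance at most $1/2$. At one of them, any estimator errs by at least $\tau/4$ with probability at least $1/4$. ∎

### E. Proof of Theorem 4

We use a limit in which the cluster becomes a Stieltjes string, together with the classical continued fraction for such strings [19]. Consider one pressure and $\rho=0$, and put $\epsilon=1/t$. Replacing $z$ by $\epsilon z$ and conjugating by $\operatorname{diag}(1,\epsilon)$ turns $\mathbf T$ into

$$\mathbf T_\epsilon=(\mathbf I+s_k\mathbf G_\epsilon(\xi_k))\cdots(\mathbf I+s_1\mathbf G_\epsilon(\xi_1)),$$

$$\mathbf G_\epsilon(\xi)=\mathbf F-\frac{\sinh(2\epsilon\xi z)}{2\epsilon}\mathbf B+\sinh^2(\epsilon\xi z)(\mathbf F-\epsilon^{-2}\mathbf E). \tag{12}$$

Each Taylor coefficient is polynomial in $(\epsilon,\theta)$, and $\mathbf G_0(\xi)=e^{-\xi z\mathbf E}\mathbf Fe^{\xi z\mathbf E}$.

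Allow complex $\theta$ with $s_i\ne0$ and $\xi_i\ne\xi_{i+1}$. Let $(b_1,b_2)^T$ be the first column of $\mathbf T_0$. By (4), the diagonal entries of $\mathbf T_0$ have degree at most $k$, and $b_2$ has degree exactly $k-1$. Applying the factors in turn to $\mathbf e_1$ gives

$$f:=\frac{b_1}{b_2}=-\xi_kz+\cfrac1{s_k+\cfrac1{(\xi_k-\xi_{k-1})z+\cfrac1{s_{k-1}+\cdots}}}, \tag{13}$$

ending with $s_1$. Expansion at infinity recovers $\xi_k,s_k,\xi_{k-1},\dots$ in turn. Thus $\theta$ is a rational function of the coefficients of $(b_1,b_2)$, with nonvanishing denominators. In particular, $\theta\mapsto(b_1,b_2)$ is an injective immersion.

*(i)* Fix a shape. Some $2k\times2k$ Jacobian minor of $\mathbf T_\epsilon\bmod z^{k+1}$ is nonzero at $\epsilon=0$. It is a polynomial in $\epsilon$, so it has finitely many zeros. For all other values, $\mathcal T_k(\cdot,0)$ is an immersion at the shape, and (6) gives $\varsigma_{2k}\ge c\Delta^k$.

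Exchanging the diagonal entries of a $2\times2$ matrix reverses products and sends $\mathbf G(\xi)$ to $\mathbf G(-\xi)$. Hence reflecting a shape exchanges the diagonal entries of $\mathbf T$, for every $\rho$. At a symmetric shape, the perturbations $v$ that change sign under reflection form a space of dimension $k$. For them, $\partial_\theta\mathbf T\,v$ is a scalar function of $z$ times $\mathbf B$, and this function vanishes at $z=0$. Some $v\ne0$ also annihilates its coefficients of orders $1,\dots,k-1$. By (5), $\varsigma_{2k}\le C\Delta^k$.

*(ii)* Let $1\le j\le k$ and $\rho=0$. By (4), both $[z^j]T_{11}$ and $[z^{j-1}]T_{21}$ are combinations of the positive powers $t^j,t^{j-2},\dots$. There are at most $\lceil k/2\rceil\le P$ such powers, so their coefficients are linear functions of $\mathcal T_k(\theta,0)$. The coefficients of $t^j$ are $[z^j]b_1$ and $[z^{j-1}]b_2$, and $b_1(0)=1$. Thus $\mathcal T_k(\cdot,0)$ is an injective immersion on all of $\Theta_k$. Now apply (10) and (11) with $m=k$. ∎

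### F. Proof of Theorem 3

**Lemma 4.** *Let $P=1$, $k\ge1$, $n\ge4$ and $3n\ge2k+5$. For almost every $\theta\in\Theta_k$, no other $\theta'\in\Theta_k$ satisfies $\mathcal T_n(\theta',0)=\mathcal T_n(\theta,0)$.*

**Proof:** We show that the tangent space at a generic shape determines the last leak. Similar tangency tests are used for tensor identifiability [20]. We may take $\bar s=\infty$. Only the products $ts_i$ then matter, so it suffices to treat one value of $\epsilon=1/t$.

*Step 1: a tangency condition.* Work with complex matrices modulo $z^{n+1}$. Write $\mathbf X=X_F\mathbf F+X_B\mathbf B+X_E\mathbf E$, and let $X_{F,j},X_{B,j},X_{E,j}$ be the coefficients of $z^j$. Let $\mathcal C_\epsilon$ be the projective closure of the curve $\{[\mathbf G_\epsilon(\xi)-\mathbf F]:\xi\in\mathbb C\setminus\{0\}\}$. For $\theta$ with $\xi_k=0$, consider the following condition.

> **(U)** For every nonzero $v\in\mathbb C^{2k}$, the matrix $\mathbf X=(\partial_\theta\mathbf T_\epsilon\,v)\mathbf T_\epsilon^{-1}$ is nonzero, and $[\mathbf X]\notin\mathcal C_\epsilon\cup\{[z\mathbf F]\}$.

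For fixed $\epsilon$, condition (U) fails on an algebraic set of $\theta$, because $[v]$ ranges over a projective space. We will show that this set is proper for some $\epsilon>0$.

*Step 2: the limit of the curve.* Let $\mathcal C_0$ be the compact set of limit points of $\mathcal C_\epsilon$ as $\epsilon\downarrow0$. With $\tau=\epsilon\xi$, equation (12) reads

$$\epsilon^2(\mathbf G_\epsilon-\mathbf F)=-\sinh^2(\tau z)\mathbf E-\tfrac\epsilon2\sinh(2\tau z)\mathbf B+\epsilon^2\sinh^2(\tau z)\mathbf F.$$

Along a subsequence, either $\tau$ is bounded or $|\tau|\to\infty$. In the first case the norm is of order $|\tau|^2+\epsilon|\tau|$. In the second it is at least a constant times $|\tau|^{2\lfloor n/2\rfloor}$. Accordingly, each $[\mathbf X]\in\mathcal C_0$ has one of two forms:

- **(a)** $X_F=0$, $X_{B,n}=0$ and $(X_{B,1},X_{E,2})\ne(0,0)$;
- **(b)** $\mathbf X$ lies in the span of $z^{n-1}\mathbf E$, $z^n\mathbf E$ and $z^n\mathbf B$.

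*Step 3: the limit of the tangent space.* Take $\epsilon=0$ and $\xi_k=0$, and consider $\mathbf X=\dot{\mathbf T}_0\mathbf T_0^{-1}$ before truncation, where the dot denotes the derivative along $v$. Its entries are polynomials, with $z\mid X_B$ and $z^2\mid X_E$. The degree bounds preceding (13) show that $p:=X_F$ has degree less than $2k$.

At infinity, $f=f_0+f_1z^{-1}+\cdots$. The identity $\mathbf X(b_1,b_2)^T=(\dot b_1,\dot b_2)^T$ gives $X_B=pf+O(1)$ and $X_E=-pf^2+O(z)$. Therefore

$$\mathbf X=p\,\mathbf F+[pf]_{\ge1}\mathbf B-[pf^2]_{\ge2}\mathbf E, \tag{14}$$

where $[\cdot]_{\ge j}$ keeps the powers $z^j$ and higher. If $v\ne0$, then $(\dot b_1,\dot b_2)\ne0$, and so $p\ne0$.

Formula (14) involves only $f_0,\dots,f_{2k-2}$. These coefficients determine $f$, which is a ratio of polynomials of degree at most $k-1$. By (13), they also determine $\theta$. The map $\theta\mapsto(f_0,\dots,f_{2k-2})$ is thus an injective rational map between spaces of dimension $2k-1$. Its image is dense in $\mathbb C^{2k-1}$.

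*Step 4: verification of (U).* Put $f=z^{2-n}$ in (14), and let $p_j$ be the coefficients of $p\ne0$. After truncation,

$$X_{F,j}=p_j\ \ (j\ge0),\qquad X_{B,j}=p_{j+n-2}\ \ (j\ge1),\qquad X_{E,j}=-p_{j+2n-4}\ \ (j\ge2),$$

for $j\le n$. Hence $X_{B,1}=X_{F,n-1}$ and $X_{E,2}=-X_{B,n}$, which excludes (a). If $\mathbf X$ is zero or has form (b), then $p_0=\dots=p_{3n-6}=0$. This is impossible, since $3n-6\ge2k-1$.

By compactness, these exclusions persist for $f=f_0+z^{2-n}$ with small $f_0\ne0$. For this $f$ we have $X_{B,1}=f_0X_{F,1}+X_{F,n-1}$, which also excludes $z\mathbf F$.

The exclusions are open conditions on $f$. By Step 3, they hold for an $f$ arising from some complex $\theta$. By compactness again, this $\theta$ satisfies (U) for small $\epsilon>0$. Fix such an $\epsilon$. Condition (U) then holds for almost every real shape with $\xi_k=0$.

*Step 5: induction on $k$.* The shapes that have a distinct partner $\theta'$ form a semialgebraic set. Suppose it has positive measure. Semialgebraic selection and cell decomposition [17] give an open set on which $\theta'$ can be chosen as a $C^1$ function of $\theta$.

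Translating all locations conjugates $\mathbf T_\epsilon$ by an invertible matrix. We can therefore choose $\theta$ in this open set, and translate both shapes, so that $\xi_k=0$ and (U) holds. If $k>1$, we also require the first $k-1$ leaks of $\theta$ to have no distinct partner, as the induction hypothesis allows.

Let $V(\theta)$ be the space of matrices $(\partial_\theta\mathbf T_\epsilon\,v)\mathbf T_\epsilon^{-1}$. Differentiating the equality of the truncated products gives $V(\theta)\subset V(\theta')$. By (U), $V(\theta)$ has dimension $2k$, so the two spaces are equal.

Differentiating in the last size shows that this space contains $\mathbf F$ and $\mathbf G_\epsilon(\xi_k')$. Condition (U) forces $\xi_k'=0$. Differentiating in the last location then shows that it contains $z(\mathbf B+s_k\mathbf F)$ and $z(\mathbf B+s_k'\mathbf F)$. Condition (U) forces $s_k'=s_k$.

Cancelling the common last factor now gives $\theta'=\theta$, a contradiction. ∎

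To prove Theorem 3, apply Lemma 4 with $n=m+2$. By (6), (11) and $\sigma=o(\Delta^n)$, we have $\mathcal T_n(\hat\theta_{\mathcal K},0)\to\mathcal T_n(\theta,0)$ in probability. For almost every $\theta$, uniqueness and compactness give $\hat\theta_{\mathcal K}\to\theta$ in probability. The estimate therefore lies in the ball of Theorem 2(ii) with probability tending to one. There, (10) and (11) give the stated rate. ∎
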